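# Logistic Bandits: Optimal Burn-In with Index-Based Arm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass algorithms for generalized linear bandits select arms by maximizing a simple convex index, such as an ellipsoidal upper confidence bound. For logistic rewards, their regret bounds contain a transient term of order $\kappa\approx e^S$, where $S$ bounds the parameter norm. On a fixed set of $N$ arms in $\mathbb R^d$, optimism based on the full likelihood has a transient term polynomial in $N$, $d$ and $S$. Zhang et al. (2025) asked whether such geometry-aware bounds are possible without maximum likelihood estimation. We determine how much of this gap an index-based method can close. The optimal burn-in is
$$\exp\Big((1+o(1))\,(S^2\ln N)^{1/3}\Big)$$
whenever $\ln d\ll\ln N\ll S$ and $d\gg(S^2\ln N)^{1/3}$. The lower bound allows any estimator, unlimited memory, and any family of convex indices of VC dimension at most $N/80$. The upper bound is attained by a one-pass algorithm that uses $O(d^2)$ memory, maximizes one linear function per round, and retains the nearly optimal leading term.

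## 1 Introduction

In a generalized linear bandit (GLB), a learner repeatedly chooses an arm $x\in\mathbb R^d$ and receives a reward with mean $\mu(x^\top\theta_*)$, where the link $\mu$ is known and $\theta_*$ is not (Filippi et al., 2010). Modern regret bounds have two parts (Faury et al., 2020; Abeille et al., 2021). The leading term grows as $\sqrt T$ and depends on the slope of $\mu$ at the optimal arm. The transient term accounts for the time before this behavior sets in. For the logistic link it is usually of order $\kappa\approx e^S$.

The GLB-OMD algorithm of Zhang et al. (2025) attains the nearly optimal leading term at constant cost per round. It compresses the history into an ellipsoid and plays the arm with the largest upper confidence bound. Its transient term is linear in $\kappa$, however few arms there are. OFULog (Abeille et al., 2021), which uses maximum likelihood estimation (MLE), is *geometry-aware*: on a set of $N$ arms, its bound has $N$ in place of $\kappa$. Zhang et al. (2025, Section 3.3) leave open whether this kind of guarantee can be obtained without the MLE.

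**Table 1.** Transient terms for logistic bandits with $N$ fixed arms, where $A=(S^2\ln N)^{1/3}$. Factors polynomial in $d$, $S$ and $\ln T$ are omitted. The last row refers to the regime of Corollary 1.

| Method | Index | Transient term | Memory |
|---|---|---|---|
| OFULog (Abeille et al., 2021) | likelihood-based | $N$ | $O(Nd+d^2)$ |
| GLB-OMD (Zhang et al., 2025) | ellipsoidal | $e^S$ | $O(d^2)$ |
| **Theorem 2** | linear | $N^3e^{A}$ | $O(d^2)$ |
| **Theorem 1** (lower bound) | convex, VC dimension $\le N/80$ | $e^{(1-o(1))A}$ | unlimited |

**Our Results.** No change of estimator can make the selection rule of GLB-OMD geometry-aware. The same is true of Thompson sampling, and of optimism over any family of confidence sets whose complexity is below a constant fraction of $N$. All these methods can suffer linear regret for $e^{(1-o(1))A}$ rounds (Theorem 1). For ellipsoids, an example with $2d+1$ arms already forces a superpolynomial burn-in (Theorem 3).

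The lower bound is attained. We give a one-pass method whose transient term is $\kappa^{o(1)}$ whenever $N=\kappa^{o(1)}$, and whose leading term is no larger than that of GLB-OMD (Theorem 2). It uses only linear indices. Thus enlarging the index family from VC dimension $d+1$ to $N/80$ does not improve even the constant in the exponent.

**Technical Contribution.** Earlier exponential lower bounds place the good arm among exponentially many candidates (Dong et al., 2019; Jun et al., 2021). Such arguments cannot give a burn-in beyond $O(N)$, because a learner that sees the list of arms can treat it as an unstructured bandit. We place the good arm close to the center of the bad arms, where a convex index is unlikely to prefer it. Gaussian isoperimetry bounds the probability that it is selected, and a Gaussian change of measure shows that this bound is sharp.

## 2 Preliminary

We write $\|x\|_H=\sqrt{x^\top Hx}$ and denote the Euclidean unit ball by $\mathbb B$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and the standard normal distribution function is $\Phi$. The symbol $\lesssim$ hides absolute constants.

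### 2.1 Problem Formulation and GLB-OMD

An instance consists of an ordered list $\mathcal X\subset\mathbb B$ of at most $N\ge2$ arms and a parameter $\theta_*\in\Theta=S\mathbb B$, where $S\ge1$. In round $t$, the learner plays $X_t\in\mathcal X$ and observes a Bernoulli reward $r_t$ with mean $\mu(X_t^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$. Let $x_*$ be an optimal arm and $z_*=x_*^\top\theta_*$. We define
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(z_*)-\mu(X_t^\top\theta_*)\big),\qquad \kappa_*=\frac1{\mu'(z_*)},\qquad \kappa=\frac1{\mu'(S)}.$$
These instances satisfy all assumptions of Zhang et al. (2025), so lower bounds for them apply to their setting.

GLB-OMD maximizes the index $x^\top\theta_t+\beta_t\|x\|_{H_t^{-1}}$, with $\theta_t$ and $H_t$ computed by online mirror descent. For fixed confidence level, its guarantee is
$$\mathrm{Reg}_T\lesssim dS\sqrt{S^2+\ln T}\,\sqrt{\frac{T\ln T}{\kappa_*}}+\kappa\, d^2S^2(S^2+\ln T)\ln T. \tag{1}$$
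OFULog has regret $d\sqrt{T/\kappa_*}+d^2+dN$, up to factors polynomial in $S$ and $\ln T$ (Abeille et al., 2021, Theorem 1 and Proposition 2).

### 2.2 Index Policies and Burn-In

**Definition 1 (index policy).** Let $\mathcal I$ be a family of convex functions $\mathbb R^d\to\mathbb R$. In each round, an *$\mathcal I$-policy* chooses $f_t\in\mathcal I$ and plays the first arm in the list that maximizes $f_t$. The choice of $f_t$ may depend arbitrarily on $(d,S,N,T)$, on past arms and rewards, and on internal randomness. The *complexity* $V(\mathcal I)$ is the VC dimension of the sets $\{x:f(x)\le s\}$, for $f\in\mathcal I$ and $s\in\mathbb R$.

We assume the customary measurability conditions of VC theory. Convexity is automatic for optimism, since $x\mapsto\sup_{\theta\in\mathcal C}x^\top\theta$ is convex for every nonempty bounded set $\mathcal C$. There are three main examples.

- **Linear indices** $c^\top x$ have $V=d+1$. They cover Thompson sampling (Abeille and Lazaric, 2017).
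- **Ellipsoidal indices** $c^\top x+\|Mx\|_2$ have $V=O(d^2)$, because each sublevel set is defined by one quadratic and one linear inequality. They cover GLOC (Jun et al., 2017), GLB-OMD, and warm-up rounds that maximize a weighted norm.
- **Confidence sets described by $m$ bits**, of any shape, give $V\le2m+2$. Indeed, shattering $V$ points requires $2^V\le2^m(V+1)$.

**Definition 2 (burn-in).** The burn-in $\tau_{\mathcal I}(d,S,N)$ is the smallest $T$ for which some $\mathcal I$-policy has $\mathbb E[\mathrm{Reg}_T]\le T/10$ on every instance.

A regret bound $C_1\sqrt T+C_2$ implies a burn-in of $O(1+C_1^2+C_2)$. A lower bound on the burn-in therefore applies to the transient term of any guarantee with a polynomial leading coefficient.

## 3 Main Results

### 3.1 Lower Bound for Index Policies

Throughout, let $\varepsilon=\sqrt{32\ln(16N)/d}$.

**Theorem 1.** *Suppose that $V(\mathcal I)\le N/80$ and*
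$$L:=\ln\frac{N}{400\,d\,(\ln N)^{3/2}}\ge1 .$$
*Define $B$ by $1/B=(S^2L)^{-1/3}+2/S$. For every $T$ and every $\mathcal I$-policy, there is an instance on which*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac18\min\Big\{T,\ \Big\lfloor \tfrac18\,e^{B-2S\varepsilon}\Big\rfloor\Big\}. \tag{2}$$

For example, take $d=\lceil S\rceil$, let $V(\mathcal I)$ be polynomial in $S$, and set $N=\max\{80V(\mathcal I),d^2\}$. Then $B-2S\varepsilon=\Theta(S^{2/3}(\ln S)^{1/3})$. Hence no such policy has regret $\mathrm{poly}(d,S,N,\ln T)\,T^{1-c}$ for a constant $c>0$. In particular, none can match the guarantee of OFULog.

**Remark 1 (scope).** The hard instances share $N-1$ arms, which the policy may know in advance. The proof also applies to Poisson rewards. It uses only that an arm with natural parameter $z$ gives a nonzero reward with probability at most $e^z$, and that the reward gap is at least $1/4$.

**Remark 2 (some complexity bound is necessary).** The distance to the convex hull of the arms seen so far is a convex index with at most $Nd$ parameters. Maximizing it reveals all extreme points of $\mathcal X$ within $N$ rounds. Each can then be selected by a linear index, and a minimax algorithm for unstructured bandits (Audibert and Bubeck, 2009) gives burn-in $O(N)$. The likelihood similarly retains every arm seen so far.

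### 3.2 A Matching One-Pass Method

Assume $\ln N\le S$, and fix $\delta\in(0,1)$. We use the parameters
$$A=(S^2\ln N)^{1/3},\qquad \iota=\ln\frac{4T}{\delta},\qquad \Lambda=d\ln(1+T)+\iota,\qquad \beta=13S\sqrt\Lambda,$$
$$Q=\lceil66N^2\sqrt S\,e^A\iota\rceil,\qquad n_j=\lceil16\,\iota\,e^{A+j}\rceil .$$

**Online Estimator.** We use the online Newton step (Hazan et al., 2007) with step size $\eta=5S$. Starting from $\theta_1=0$ and $H_1=I$, it sets
$$H_{t+1}=H_t+g_tg_t^\top,\qquad \theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{g_t^\top\theta+\frac1{2\eta}\|\theta-\theta_t\|_{H_{t+1}}^2\Big\}. \tag{3}$$
Here $g_t=(\mu(X_t^\top\theta_t)-r_t)X_t$ in the commit rounds of Algorithm 1, and $g_t=0$ in all other rounds.

**Sampling Distribution.** Given a state $(\hat\theta,H)$ of the estimator, define
$$G=\frac{I}{A^2}+\frac{H}{\beta^2},\qquad w=\frac{G^{-1}H\hat\theta}{\beta^2},\qquad P=\mathcal N\Big(w,\frac{G^{-1}}{2\ln N}\Big),\qquad U(x)=x^\top\hat\theta+2\beta\|x\|_{H^{-1}}. \tag{4}$$
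The distribution $P$ is much narrower than those usually used in Thompson sampling. Its samples are rarely optimistic, but they can select arms that larger perturbations would mask.

**Arm Selection and Regret Bound.** To *play $c$* means to use the index $x\mapsto c^\top x$. The function $U$ is evaluated only at arms that have already been selected.

> **Algorithm 1.** Repeat the following epoch until $T$ rounds have been played.
>
> 1. Freeze the estimator as $(\hat\theta,H)$ and form $P$ and $U$. Rank arms by $U$, breaking ties lexicographically.
> 2. **Search.** For each level $j=0,1,2,\dots$, place a pointer above all arms and repeat:
>    - Play a *batch* of $Q$ independent samples from $P$. Keep the highest-ranked selected arm $x$ strictly below the pointer, together with a sample $c$ that selected it.
>    - If there is no such arm, or if $U(x)<-j$, move to the next level.
>    - Move the pointer to $x$ and *test* it by playing $c$ for $n_j$ rounds. If the total reward is at least $4\iota$, accept $x$ and go to Step 3.
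> 3. **Commit.** Play $c$ and update by (3) until $\det H_t>2\det H$.

**Theorem 2.** *Suppose $\ln N\le S$. On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim S\Lambda\sqrt{\frac T{\kappa_*}}+S^2\Lambda^2N^3\exp\big((S^2\ln N)^{1/3}\big).$$
*It stores $O(d^2)$ numbers. Each round takes one linear maximization and $O(d^3)$ further time.*

Compared with (1), the factor $\kappa$ is replaced by $N^3e^A$ at no cost in the leading term. The two theorems together determine the exponent of the burn-in.

**Corollary 1.** *Let $S\to\infty$ with $\ln d=o(\ln N)$, $\ln N=o(S)$ and $(S^2\ln N)^{1/3}=o(d)$. If $\mathcal I$ contains the linear indices and $V(\mathcal I)\le N/80$, then*
$$\ln\tau_{\mathcal I}(d,S,N)=(1+o(1))\,(S^2\ln N)^{1/3}.$$

### 3.3 More Discussions and Limitations

**Comparison with Recent Work.** Kim et al. (2026) and Lee and Oh (2026) extend one-pass estimation to corrupted and nonstationary environments. Perneczky et al. (2026) obtain a variance-sensitive bound for Thompson sampling after a warm-up whose length bound is linear in $\kappa$. Bakhtiari et al. (2025) prove an exponential lower bound on the eluder dimension of logistic models, which again requires exponentially many arms. We are not aware of an earlier lower bound for this class of policies that is superpolynomial in $N$, or of a one-pass index policy with transient term $\kappa^{o(1)}$.

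**Dependence on $d$ and $N$.** The dimension condition in Corollary 1 is necessary up to a logarithm. Running an unstructured bandit algorithm on a $1/100$-net of $\Theta$ gives $\ln\tau_{\mathcal I}=O(d\ln(2S))$. If $\ln d=o(\ln N)$ is weakened to $N\ge d^2$, our exponents agree within a factor $2^{1/3}+o(1)$. We do not determine the constant there, or when $\ln N$ is proportional to $S$.

**What Is Not Covered.** Theorem 1 concerns the selection mechanism. It does not apply to methods that read the list of arms, or to nonconvex indices such as that of Filippi et al. (2010). Theorem 2 is proved for the logistic link and a fixed arm set, with $N$ and $T$ known.

## 4 Analysis

This section explains the exponent and states the key lemmas. Complete proofs are in the appendices.

### 4.1 A General Recipe for Hiding an Arm

Suppose the bad arms have logit about $-B$, so that their rewards stay zero for about $e^B$ rounds. An arm with logit zero need only lie at distance about $B/S$ from their center. In a given direction, $N$ random arms extend about $\sqrt{2\ln N}$ standard deviations. An arm whose offset is shorter by a factor $B/S$ beats them with probability about $N^{-(S/B)^2}$. The two obstacles balance when $B^3=S^2\ln N$.

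To make this precise, fix $B\le S/2$ with $D:=B-2S\varepsilon\ge\ln8$. Let $u=(1,\dots,1)/\sqrt d$ and
$$a=\sqrt{B/S-\varepsilon},\qquad b=\sqrt{1-B/S},\qquad \rho=\frac B{S-B},\qquad \pi(y)=au+\frac{b\,y}{\sqrt d}.$$
Call $y\in\mathbb R^d$ *regular* if $\big|\|y\|_2^2/d-1\big|\le\varepsilon/2$ and $|u^\top y|/\sqrt d\le\varepsilon/2$. Given regular points $y_1,\dots,y_{N-1}$ and a hidden vector $y$, consider
$$\mathcal X=\big(\pi(y_1),\dots,\pi(y_{N-1}),\ \pi(\rho y)\big),\qquad \theta_*=S\Big(-au+\frac{b\,y}{\sqrt d}\Big). \tag{5}$$
An index $f$ selects the last arm only if $\rho y$ lies outside the closed convex set
$$K_f=\big\{y':f(\pi(y'))\le\max_if(\pi(y_i))\big\}.$$

**Lemma 1.** *Suppose that the convex hull of the regular points $y_1,\dots,y_{N-1}$ contains $s_1\mathbb B$, and that $\gamma(K_f)\ge\Phi(s_0)$ for all $f\in\mathcal I$. If*
$$s_0+(S/B-2)\,s_1\ge\sqrt{2B},$$
*then every $\mathcal I$-policy satisfies (2) on some instance of the form (5).*

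### 4.2 Analysis for the Selection Probability

**Main Challenge.** We need an exponentially small selection probability for every index in a rich family. Applied directly, VC theory only bounds the measure outside $K_f$ by about $V(\mathcal I)/N$, which may be a constant.

**Our Solution.** We use the complexity of $\mathcal I$ only to show that $\gamma(K_f)\ge1/2$. Convexity then amplifies this bound, at a rate determined by the arms alone.

**Lemma 2.** *Let $K\supseteq s_1\mathbb B$ be closed and convex, with $\gamma(K)\ge\Phi(s_0)$. Then $\gamma(\lambda K)\ge\Phi(s_0+(\lambda-1)s_1)$ for every $\lambda\ge1$.*

For the upper bound, we show that no arm set can hide all of its useful arms more effectively.

**Lemma 3.** *Suppose $\ln N\le S$ and $\|\hat\theta-\theta_*\|_H\le\beta$. There is an arm $x^\circ$ with*
$$(x^\circ)^\top\theta_*\ge z_*-A\qquad\text{and}\qquad U(x^\circ)\ge z_*$$
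*that is selected by $c\sim P$ with probability at least $e^{-A}/(66N^2\sqrt S)$.*

The first property makes $x^\circ$ detectable from its rewards at a regret cost of about $e^A$. The second supplies the optimism needed for the leading term.

**More Technical Comparisons.** Shifting all arms into the flat tail of the link is the device behind the lower bounds of Dong et al. (2019) and Jun et al. (2021). Hiding a random protrusion from an oracle is familiar in convex geometry (Brieden et al., 2001), and Lemma 2 is a variant of the dilation inequality of Landau and Shepp (1970).

Lemma 3 is closest to the random separating hyperplane theorem of Bhattacharyya et al. (2023). That theorem separates a point at relative distance $\rho$ from an $N$-vertex polytope with probability $N^{-\mathrm{poly}(1/\rho)}$. We need the sharp constant in the exponent, together with control in the estimator's norm. Our analysis of (3) uses the idea of stochastic exp-concavity (Wintenberger, 2024), and the epoch rule is due to Abbasi-Yadkori et al. (2011).

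## 5 An Example with $2d+1$ Arms

For ellipsoidal indices, Theorem 1 needs on the order of $d^2$ arms. A cross-polytope gives a smaller example, whose bad arms are simply $au\pm be_i$ for $i=1,\dots,d$.

**Theorem 3.** *Let $S\ge125$ and $N=2d+1$. Every policy with ellipsoidal indices satisfies (2) with $B=S^{2/3}/2$, on some instance consisting of these $2d$ arms and one more.*

With $d=\lceil S\rceil$, the regret is linear for $\exp((1/2-o(1))S^{2/3})$ rounds. OFULog has a burn-in polynomial in $S$ on the same instances.

## 6 Conclusion

For logistic bandits with $N=\kappa^{o(1)}$ fixed arms, the factor $\kappa$ in the guarantee of GLB-OMD can be reduced to $\exp((1+o(1))(S^2\ln N)^{1/3})$ with a one-pass update and one index maximization per round. In the regime of Corollary 1, convex indices cannot reduce it further until their complexity is comparable to the number of arms. It remains open to find the exact exponent when $N$ is a fixed power of $\kappa$, and to extend the upper bound to all self-concordant links.

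## Appendix A Proof of Theorem 1

### A.1 Main Proof

We may assume $D=B-2S\varepsilon\ge\ln8$, since (2) is trivial otherwise. As $B<S/2$, this gives $\varepsilon<1/4$ and hence $d>500$. Draw $y_1,\dots,y_{N-1}$ independently from $\gamma$. We show that each of three properties fails with probability at most $1/4$.

*Regularity.* By Lemma 5(a), each of the two regularity conditions fails for a given point with probability at most $2e^{-d\varepsilon^2/32}=1/(8N)$. A union bound covers all the points.

*Large measure.* The sets $\{y:f(\pi(y))>s\}$ have VC dimension at most $V=V(\mathcal I)$. Apply Lemma 6 with $p=1/2$, which requires $16V\log_226\le76V\le N-1$ points. Every such set of measure greater than $1/2$ then contains some $y_i$. The complement of $K_f$ contains none, so $\gamma(K_f)\ge1/2$ for all $f\in\mathcal I$.

*Large inradius.* Apply Lemma 6 to open halfspaces with $p=e^{-L}/(6\sqrt L)$. Since $1\le L\le\ln N$ and $N\ge80$, the required number of points is
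$$48(d+1)\sqrt L\,e^L\log_2(78\sqrt L\,e^L)\le384(d+1)L^{3/2}e^L\le0.97N\le N-1.$$
By Lemma 5(a), $1-\Phi(\sqrt{2L})\ge e^{-L}/(5.4\sqrt L)>p$. Thus, for every unit vector $v$, some $y_i$ has $v^\top y_i>\sqrt{2L}$. The convex hull of the points therefore contains $\sqrt{2L}\,\mathbb B$.

Fix points with all three properties, and take $s_0=0$ and $s_1=\sqrt{2L}$. Writing $A_0=(S^2L)^{1/3}\ge B$, we have
$$s_0+(S/B-2)s_1=\frac{S}{A_0}\sqrt{2L}=\sqrt{2A_0}\ge\sqrt{2B}.$$
Lemma 1 completes the proof. ∎

### A.2 Useful Lemmas

**Proof of Lemma 2.** By convexity, $\lambda K=K+(\lambda-1)K\supseteq K+(\lambda-1)s_1\mathbb B$. Apply Lemma 5(b). ∎

**Proof of Lemma 1.** Draw $y\sim\gamma$. Call it *admissible* if it is regular and $y_i^\top y/d\le\varepsilon/2$ for all $i$. Since $\|y_i\|_2^2\le2d$, each of these $N+1$ conditions fails with probability at most $1/(8N)$ by Lemma 5(a). Thus $y$ is admissible with probability at least $3/4$.

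*Validity of the instance.* Let $y$ be admissible. We have $a^2+b^2=1-\varepsilon$, $ab\le1/2$ and $\rho\le1$. Hence every arm, and also $\theta_*/S$, has squared norm at most
$$a^2+b^2(1+\varepsilon/2)+ab\,\varepsilon\le1.$$
The logits satisfy
$$\pi(y_i)^\top\theta_*=S\Big(-a^2+ab\,\frac{u^\top(y-y_i)}{\sqrt d}+b^2\frac{y_i^\top y}{d}\Big)\le S(-a^2+\varepsilon)=-D,$$
$$\pi(\rho y)^\top\theta_*=S\Big(-a^2+ab(1-\rho)\frac{u^\top y}{\sqrt d}+\rho b^2\frac{\|y\|_2^2}{d}\Big)\ge S(-a^2+\rho b^2-\varepsilon)=0.$$
So each of the first $N-1$ arms has mean at most $e^{-D}\le1/8$ and gap at least $1/4$.

*Selection probability.* Fix $f\in\mathcal I$. The set $K_f$ contains the convex hull of the $y_i$. Lemma 2 with $\lambda=1/\rho=S/B-1$ gives
$$\Pr[\rho y\notin K_f]\le1-\Phi(\sqrt{2B})\le e^{-B}\le e^{-D}. \tag{6}$$

*Coupling.* Let $T_0=\min\{T,\lfloor e^D/8\rfloor\}$. Consider a reference run with the same inputs and internal randomness, in which the last arm is absent and every reward is zero. Its indices $f_1,\dots,f_{T_0}$ are independent of $y$. In the real run, generate rewards as $r_t=\mathbf 1\{\omega_t\le\mu(X_t^\top\theta_*)\}$, with independent uniform variables $\omega_t\in[0,1]$.

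Consider the event that $y$ is admissible and that $\rho y\in K_{f_t}$ and $\omega_t>e^{-D}$ for all $t\le T_0$. By (6), its probability is at least $3/4-2T_0e^{-D}\ge1/2$.

On this event the two runs agree up to time $T_0$, by induction. If their histories agree, they choose the same index. The last arm is not selected, so they play the same arm, and its reward is zero. The regret is therefore at least $T_0/4$.

It follows that $\mathbb E[\mathrm{Reg}_T\,\mathbf 1\{y\text{ admissible}\}]\ge T_0/8$. Some admissible $y$ thus has expected regret at least $T_0/8$. ∎

## Appendix B Proof of Theorem 2

### B.1 Main Proof

Write $z_t=X_t^\top\theta_*$, and let $\mathcal T$ be the set of commit rounds up to time $T$.

*The good event.* By Lemma 4 below, with probability at least $1-\delta/2$,
$$\|\theta_t-\theta_*\|_{H_t}\le\beta\ \text{ for all }t\le T,\qquad \sum_{t\in\mathcal T}\mu'(z_t)\|X_t\|_{H_t^{-1}}^2\le4\Lambda. \tag{7}$$
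In each epoch whose frozen state satisfies the first inequality, fix an arm $x^\circ$ as in Lemma 3. Conditionally on the past, a batch misses $x^\circ$ with probability at most $e^{-\iota}$.

The total reward of a test is conditionally binomial. If its mean is at least $8\iota$, the Chernoff bound shows that the test rejects with probability at most $e^{-\iota}$. If its mean is at most $\iota$, the test accepts with probability at most $e^{(e-1)\iota-4\iota}\le e^{-\iota}$.

At most $T$ batches and $T$ tests are started, and $e^{-\iota}=\delta/(4T)$. With probability at least $1-\delta$, therefore, (7) holds and no completed batch or test makes one of these errors. We work on this event.

*Outcome of a search.* Let $j_*=\lceil\max\{-z_*,0\}\rceil\le S+1$. Then
$$z_*\ge-j_*,\qquad \mu(z_*)\le e^{1-j}\quad\text{for all }0\le j\le j_*. \tag{8}$$
We claim that the search never passes level $j_*$. At that level, while the pointer is above $x^\circ$, the retained arm $x$ ranks at least as high as $x^\circ$. Hence $U(x)\ge U(x^\circ)\ge z_*\ge-j_*$, and $x$ is tested. The pointer thus reaches $x^\circ$ unless another arm is accepted first. The test of $x^\circ$ has mean at least $n_{j_*}e^{-j_*-A}/2\ge8\iota$, so it accepts.

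Every accepted arm $x$ satisfies
$$U(x)\ge z_*,\qquad \mu(z_*)\le47e^A\mu(x^\top\theta_*). \tag{9}$$
At level $j_*$, we have just shown the first inequality. At a level $j<j_*$, it follows from $U(x)\ge-j\ge1-j_*>z_*$. For the second, acceptance implies $\mu(x^\top\theta_*)>\iota/n_j\ge e^{-A-j}/17$, and we apply (8).

*Regret of the searches.* A search uses at most $S+2$ levels, each with at most $N+1$ batches and $N$ tests. A batch costs at most $Q$. By (8), a test costs at most $n_je^{1-j}\le47\iota e^A$. Since $\det H_{T+1}\le(1+T)^d$, there are at most $1+2\Lambda$ epochs. The total regret of the searches is at most
$$(1+2\Lambda)(S+2)(N+1)(Q+47\iota e^A)\lesssim S^{3/2}\Lambda^2N^3e^A. \tag{10}$$

*Regret of the commit rounds.* Let $t\in\mathcal T$, and let $H$ be the frozen matrix of its epoch. From $H_t\succeq H$ and $\det H_t\le2\det H$ we get $H_t\preceq2H$. By (7) and (9),
$$\Delta_t:=z_*-z_t\le U(X_t)-z_t\le3\beta\|X_t\|_{H^{-1}}\le3\sqrt2\,\beta\|X_t\|_{H_t^{-1}}.$$
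Consequently,
$$\sum_{t\in\mathcal T}\mu'(z_t)\Delta_t^2\le W:=72\beta^2\Lambda\lesssim S^2\Lambda^2.$$
If $\Delta_t\le1$, Lemma 8 bounds the regret of round $t$ by $\Delta_t\sqrt{e\mu'(z_t)/\kappa_*}$. By the Cauchy–Schwarz inequality, these rounds contribute at most $\sqrt{eWT/\kappa_*}$.

If $\Delta_t>1$, then (9) and $\mu'=\mu(1-\mu)$ give
$$\mu(z_*)-\mu(z_t)\le\mu(z_*)(1-\mu(z_t))\le47e^A\mu'(z_t)\Delta_t^2.$$
These rounds contribute at most $47e^AW$. Adding both contributions to (10) proves the regret bound. ∎

### B.2 Useful Lemmas

**Proof of Lemma 3.** The nonnegative quadratic $\Psi(\theta)=\|\theta\|_2^2/A^2+\|\theta-\hat\theta\|_H^2/\beta^2$ equals $\|\theta-w\|_G^2+\Psi(w)$. Hence $\|\theta_*-w\|_G^2\le S^2/A^2+1$. Put $\Sigma=G^{-1}/(2\ln N)$ and $m=\Sigma^{-1/2}(\theta_*-w)$. Then
$$\|m\|_2^2\le2A+2\ln N\le4S.$$
Consider the symmetric set
$$E=\big\{h:\ |m^\top h|\le1\ \text{ and }\ |x^\top\Sigma^{1/2}h|\le\|x\|_{G^{-1}}\text{ for all }x\in\mathcal X\big\}.$$
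The first slab has Gaussian measure at least $1/(3\sqrt S)$, since the normal density exceeds $1/3$ on $[-1/2,1/2]$. Each of the others has measure at least $1-1/N$ by Lemma 5(a). Lemma 5(c) and $(1-1/N)^N\ge1/4$ give $\gamma(E)\ge1/(12\sqrt S)$.

By symmetry, $E^+=E\cap\{h:x_*^\top\Sigma^{1/2}h\ge0\}$ has at least half this measure. Therefore
$$\gamma(m+E^+)=\int_{E^+}e^{-\|m\|_2^2/2-m^\top h}\,d\gamma(h)\ge\frac{e^{-A-1}}{24N\sqrt S}\ge\frac{e^{-A}}{66N\sqrt S}.$$
With at least this probability, a sample from $P$ has the form $c=\theta_*+\Sigma^{1/2}h$ with $h\in E^+$. The arm $x$ that it selects then satisfies
$$x^\top\theta_*+\|x\|_{G^{-1}}\ge x^\top c\ge x_*^\top c\ge z_*.$$
There are at most $N$ arms. Hence some arm $x^\circ$ with $(x^\circ)^\top\theta_*+\|x^\circ\|_{G^{-1}}\ge z_*$ is selected with the claimed probability. Both stated properties follow from
$$\|x^\circ\|_{G^{-1}}\le\min\{A,\ \beta\|x^\circ\|_{H^{-1}}\},\qquad U(x^\circ)\ge(x^\circ)^\top\theta_*+\beta\|x^\circ\|_{H^{-1}}.\qquad∎$$

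**Lemma 4.** *The estimator (3) satisfies (7) with probability at least $1-\delta/2$.*

**Proof.** Let $\xi_t=g_t^\top(\theta_t-\theta_*)$, $Y_t=\xi_t^2-2\eta\xi_t$ and $v_t=\|g_t\|_{H_t^{-1}}^2\in[0,1]$. The rank-one update formulas give
$$\|g_t\|_{H_{t+1}^{-1}}^2=\frac{v_t}{1+v_t}\le\ln(1+v_t),\qquad \sum_{t\le T}\ln(1+v_t)=\ln\det H_{T+1}\le d\ln(1+T). \tag{11}$$
The point $\theta_{t+1}$ is the $H_{t+1}$-projection of $\theta_t-\eta H_{t+1}^{-1}g_t$ onto $\Theta$. Thus
$$\|\theta_{t+1}-\theta_*\|_{H_{t+1}}^2\le\|\theta_t-\theta_*\|_{H_t}^2+Y_t+\eta^2\|g_t\|_{H_{t+1}^{-1}}^2. \tag{12}$$

Let $\mathbb E_t$ denote expectation given everything before $r_t$ is drawn. For $t\in\mathcal T$, put $\zeta=X_t^\top(\theta_t-\theta_*)$ and $q=|\mu(z_t+\zeta)-\mu(z_t)|\le1$. Then $|\zeta|\le2S$ and $\mathbb E_t\xi_t=q|\zeta|$. By Lemma 8,
$$\mathbb E_t\xi_t^2=(\mu'(z_t)+q^2)\zeta^2\le(1+2|\zeta|)\,q|\zeta|\le\eta\,\mathbb E_t\xi_t.$$
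Hence $\mathbb E_tY_t\le-\mathbb E_t\xi_t^2$. We also have $|Y_t|\le12S|\xi_t|\le24S^2$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain $\mathbb E_t\exp(Y_t/(144S^2))\le1$. This also holds for $t\notin\mathcal T$, where $Y_t=0$.

By Lemma 7, with probability at least $1-\delta/4$, all partial sums of the $Y_t$ are at most $144S^2\ln(4/\delta)$. Summing (12) gives
$$\|\theta_t-\theta_*\|_{H_t}^2\le4S^2+144S^2\ln(4/\delta)+25S^2d\ln(1+T)\le\beta^2.$$

For the second claim, $e^{-v}\le1-v/2$ on $[0,1]$ implies $\mathbb E_t\exp(\tfrac12\mathbb E_tv_t-v_t)\le1$. Apply Lemma 7, the inequality $v\le2\ln(1+v)$, and (11). With probability at least $1-\delta/4$,
$$\sum_{t\le T}\mathbb E_tv_t\le2\sum_{t\le T}v_t+2\ln(4/\delta)\le4\Lambda.$$
Finally, $\mathbb E_tv_t\ge\mu'(z_t)\|X_t\|_{H_t^{-1}}^2$ for $t\in\mathcal T$. ∎

### B.3 Computational Cost Discussion

Algorithm 1 stores a constant number of matrices, vectors and counters. A batch is processed as a stream, keeping only its best candidate. Forming and factoring $G$ takes $O(d^3)$ time per epoch, and sampling from $P$ or evaluating $U$ takes $O(d^2)$ time. The update (3) is a convex quadratic problem over a ball. It takes $O(d^3)$ time in the cost model of Zhang et al. (2025, Appendix A.3).

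## Appendix C Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** The assumptions give $L=(1-o(1))\ln N$ and $A=o(S)$, so $B=(1-o(1))A$ in Theorem 1. Moreover,
$$\Big(\frac{S\varepsilon}{A}\Big)^2=\frac{32A}{d}\cdot\frac{\ln(16N)}{\ln N}\to0.$$
Theorem 1 therefore yields $\tau_{\mathcal I}\ge e^{B-2S\varepsilon}/8=e^{(1-o(1))A}$.

For the upper bound, fix $c>0$ and apply Theorem 2 with $\delta=1/20$ and $T=\lceil e^{(1+c)A}\rceil$. Each of $S$, $\Lambda$ and $N$ is $e^{o(A)}$, and $\kappa_*\ge4$. Thus $\mathbb E[\mathrm{Reg}_T]\le T/20+o(T)$ uniformly over instances, and eventually $\tau_{\mathcal I}\le T$. ∎

**Proof of Theorem 3.** We may again assume $D\ge\ln8$. Take the $y_i$ to be the $2d$ points $\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d$. They are regular, and their convex hull contains $\mathbb B$.

For an ellipsoidal index $f$, we can write $K_f=\{y:\|v+My\|_2\le s-c^\top y\}$ for suitable $v,M,s,c$. The polynomial
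$$q(y)=\|v+My\|_2^2-(s-c^\top y)^2$$
is nonpositive at every $y_i$. The uniform distribution on these points has the same first two moments as $\gamma$, so $\mathbb E_\gamma q\le0$.

We claim that $\gamma(q\le0)\ge1/324$. This is clear if $q$ is constant. Otherwise let $\bar q=q-\mathbb E_\gamma q$. Hölder's inequality gives $\|\bar q\|_{L^2}^2\le\|\bar q\|_{L^1}^{2/3}\|\bar q\|_{L^4}^{4/3}$, so $\|\bar q\|_{L^2}\le9\|\bar q\|_{L^1}$ by Lemma 5(d). Since $\bar q$ has mean zero,
$$\tfrac12\|\bar q\|_{L^1}=\mathbb E_\gamma[-\bar q\,\mathbf 1\{\bar q\le0\}]\le\|\bar q\|_{L^2}\,\gamma(\bar q\le0)^{1/2}.$$
The claim follows because $\bar q\le0$ implies $q\le0$.

Next, suppose $q(y)\le0$ and $y\notin K_f$. Then $\|v+My\|_2\le c^\top y-s$. Since $0\in K_f$, we also have $\|v\|_2\le s$. Therefore
$$\|v-My\|_2\le2\|v\|_2+\|v+My\|_2\le s+c^\top y,$$
which means $-y\in K_f$. So $\{q\le0\}\subseteq K_f\cup(-K_f)$, and $\gamma(K_f)\ge1/648>\Phi(-3)$.

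Apply Lemma 1 with $s_0=-3$ and $s_1=1$. For $B=S^{2/3}/2$, its condition reads $2S^{1/3}-5\ge S^{1/3}$, which holds for $S\ge125$. ∎

## Appendix D Technical Lemmas

**Lemma 5 (Gaussian inequalities).** *Let $y\sim\gamma$, and let $\varphi$ be the standard normal density.*

(a) *For $s\ge0$, we have $\frac{s}{1+s^2}\varphi(s)\le1-\Phi(s)\le\frac12e^{-s^2/2}$. For $0<s<1$, we have $\Pr\big[\,|\|y\|_2^2/d-1|>s\,\big]\le2e^{-ds^2/8}$.*

(b) *(Borell, 1975.) If $K$ is closed and $\gamma(K)\ge\Phi(s_0)$, then $\gamma(K+s\mathbb B)\ge\Phi(s_0+s)$ for all $s\ge0$.*

(c) *(Šidák, 1967.) Finitely many symmetric slabs $E_i=\{h:|v_i^\top h|\le s_i\}$ satisfy $\gamma(\bigcap_iE_i)\ge\prod_i\gamma(E_i)$.*

(d) *(Hypercontractivity; Janson, 1997, Chapter 5.) Every polynomial $q$ of degree at most two satisfies $\|q\|_{L^4(\gamma)}\le3\|q\|_{L^2(\gamma)}$.*

**Lemma 6 (Blumer et al., 1989).** *Consider a class of sets of VC dimension at most $V$, where $V\ge1$, and let $0<p<1$. With probability at least $3/4$, an i.i.d. sample of size at least $(8V/p)\log_2(13/p)$ meets every set in the class whose probability exceeds $p$.*

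**Lemma 7 (Ville, 1939).** *A nonnegative supermartingale with initial value one ever reaches $1/\delta$ with probability at most $\delta$.*

**Lemma 8 (self-concordance).** *For the logistic link and all real $z,\zeta$,*
$$\mu'(z)|\zeta|\le(1+|\zeta|)\,|\mu(z+\zeta)-\mu(z)|.$$
*If $0\le\zeta\le1$, then also*
$$\mu(z+\zeta)-\mu(z)\le\zeta\sqrt{e\,\mu'(z)\mu'(z+\zeta)}.$$

**Proof.** Since $|\mu''|\le\mu'$, the function $\ln\mu'$ is $1$-Lipschitz. Integration gives
$$|\mu(z+\zeta)-\mu(z)|\ge\mu'(z)(1-e^{-|\zeta|})\ge\mu'(z)\frac{|\zeta|}{1+|\zeta|},$$
as in Faury et al. (2020). For $s\in[z,z+\zeta]$, comparison with both endpoints gives $\mu'(s)^2\le e^{\zeta}\mu'(z)\mu'(z+\zeta)$. Taking square roots and integrating proves the second claim. ∎
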